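# Dominance Width and the Limits of Branch-and-Bound in Timely Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the timely persuasion game of Gundogan and Bastopcu, a sender divides a budget of Poisson update rates among $n$ binary Markov sources and $m$ zero-order-hold receivers. They compute the equilibrium by branch-and-bound with dominance pruning. We determine how far this can be improved. In the worst case, their search visits at least $((m+1)^n-1)/(nm)$ nodes under every branching rule. Dominance nevertheless makes the problem a concave integer program in $k\le n$ variables, where $k$ is the width of the dominance order. A randomized algorithm therefore attains relative error $\varepsilon$ in time $(\log 2k)^{O(k)}$ times a polynomial in the input length and $\log(1/\varepsilon)$. Under the randomized exponential time hypothesis, the first factor cannot be lowered to $2^{o(k)}$. We then consider independent random sources with densities bounded above and below on a fixed rectangle, $m\le n$ well-spaced biases, and an intermediate budget. There the search typically visits $2^{\Theta(n\log(1+m/\sqrt n))}$ nodes, whereas an exact equilibrium can be found with $O(nm\log 2nm)$ expected arithmetic operations.

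**Index Terms.** Timely persuasion, Stackelberg games, branch-and-bound, fixed-parameter tractability, average-case complexity.

## I. Introduction

Consider a holding company that reports truthfully on several divisions to many investors. It can make a division look favorable more often by reporting good states faster than bad ones. An investor keeps listening only if bad states are reported often enough. Each division–investor pair thus has an entry cost, and the company must decide which pairs to serve.

Gundogan and Bastopcu [1], extending [2], model this as a Stackelberg game. They identify a dominance order on the pairs and use it to prune a branch-and-bound search. Their search has linear size when the order is total and is never larger than exhaustive search. The range between these extremes, including typical instances, is not quantified. This leads to our question:

*"How much computation does the dominance order save in this search, and how much can it save in any algorithm?"*

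The game belongs to the literature on persuasion with commitment [3], [4]. Its later extensions to opposing senders [5] and gossip networks [6] concern a single source. To our knowledge, the search in [1] remains the best exact method stated for the multi-source game.

Our methods come from discrete optimization. Knapsack with general S-shaped returns is known to be NP-hard [7], and our hardness proof is a Subset Sum encoding for the particular returns of [1]. Our worst-case search instance adapts Jeroslow's half-integer budget [8]. Chvátal [9] proved related bounds for knapsack searches that use dominance. The relaxation we use is the perspective relaxation [10].

Convexity of sorted prefix sums has yielded fixed-parameter algorithms for knapsack with few distinct weights [11] and for covering and voting problems [12]. We show that this idea applies to dominance chains whose members differ in both entry cost and nonlinear return. We then invoke integer programming in few variables [13]–[15]. For random instances, we use the first-moment count of increasing subsequences [16] and the idea of a knapsack core [17], [18].

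Our contributions are as follows.

- In Section III, we show that for every single-receiver dominance order, the worst-case search size equals the number of dominance-closed sets up to a factor $O(n)$. We also give the multi-receiver lower bound. Neither bound is avoided by changing the branching rule or using the perspective relaxation.
- In Section IV, we give a randomized algorithm whose running time is superpolynomial only in the dominance width $k$. We prove NP-hardness for every fixed rational bias. Under the randomized exponential time hypothesis (ETH), the exponent of our algorithm is optimal up to a factor $O(\log\log k)$.
- In Section V, under the distributional and budget assumptions stated there, we determine the order of the logarithm of the typical search size. We also give an exact algorithm with near-linear expected cost on the same instances.
- In Section VI, we illustrate the results on small examples.

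## II. System Model and Problem Formulation

### A. The Sender's Problem

Each of $n$ independent sources jumps from state 0 to state 1 at its own rate $\lambda>0$, and back at its own rate $\mu>0$. Each of $m$ receivers has a bias $q\in(0,1)$. It earns $q$ while correctly estimating 0 and $1-q$ while correctly estimating 1. We call a source–receiver pair an *item* and write $N=nm$. Every item satisfies $q\mu>(1-q)\lambda$.

For each item, the sender commits to one Poisson reporting rate per state. All rates sum to at most $R$. The receiver holds the latest report if this is at least as good on average as always estimating 0. From each item, the sender earns the fraction of time that the estimate is 1.

For an item $i$ with parameters $(\lambda,\mu,q)$, define
$$
\rho_i=\frac{1-q}{q},\quad c_i=\frac{\mu}{\rho_i}-\lambda,\quad w_i=\frac{\lambda}{q(\lambda+\mu)},\quad d_i=\rho_ic_i,\quad \sigma_i=\frac{w_i}{d_i},\quad b_i=\sqrt{w_id_i}.
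$$
By [1, Secs. IV–VI], an active item optimally uses state-0 rate $c_i$, and state-1 rate $s$ then earns $f_i(s)=w_is/(s+d_i)$. The equilibrium utility is $V=\max_S F_R(S)$, where
$$
F_R(S)=\max\Big\{\sum_{i\in S}f_i(s_i):\ s_i\ge0,\ \sum_{i\in S}(c_i+s_i)\le R\Big\}.
$$
An infeasible maximum is $-\infty$. We write $c(S)=\sum_{i\in S}c_i$ and assume $R>\min_ic_i$, so that $V>0$. Logarithms have base 2.

For a given bias, every $c>0$ and $w\in(0,1)$ is realized by the source
$$
\lambda=\frac{(1-q)cw}{1-w},\qquad \mu=\frac{\rho c(1-qw)}{1-w}. \tag{1}
$$

### B. Dominance and Width

Write $i\succeq j$ if $c_i\le c_j$, $w_i\ge w_j$ and $\sigma_i\ge\sigma_j$. Write $i\succ j$ if, in addition, one inequality is strict. This is the dominance order of [1]. Since $1/f_i(s)=1/w_i+1/(\sigma_is)$, the relation $i\succeq j$ implies $f_i\ge f_j$.

A set is *closed* if it contains every item that strictly dominates one of its members. Let $I$ be the number of closed sets.

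The *width* $k$ is the least number of $\succeq$-chains that partition the items. It equals the largest number of pairwise incomparable items [19], and an optimal partition can be found by bipartite matching. Raising $q$ raises $c_i$ and lowers $w_i$ and $\sigma_i$. The items of one source therefore form a chain, so $k\le n$ for every $m$.

### C. Fractional Activation and Prices

For $z\in[0,1]^N$, let
$$
G(z)=\max\Big\{\sum_iz_if_i(s_i):\ s_i\ge0,\ \sum_iz_i(c_i+s_i)\le R\Big\},
$$
so that $G(\mathbf 1_S)=F_R(S)$. At a price $\theta>0$, the profit $f_i(s)-\theta(c_i+s)$ is maximized by $s_i(\theta)=(b_i/\sqrt\theta-d_i)^+$. Its maximum is
$$
\varphi_i(\theta)=\frac{\big((b_i-d_i\sqrt\theta)^+\big)^2}{d_i}-\theta c_i .
$$
We have $\varphi_i'=-(c_i+s_i(\theta))<0$. The unique zero of $\varphi_i$ is the *index* $\gamma_i$, which satisfies
$$
\frac1{\sqrt{\gamma_i}}=\sqrt{\frac{c_i}{w_i}}+\frac1{\sqrt{\sigma_i}},\qquad \sigma_i=\gamma_i\big(1+\rho_i^{-1/2}\big)^2. \tag{2}
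$$

Define
$$
L(z,\theta)=\theta R+\sum_iz_i\varphi_i(\theta),\qquad D_S(\theta)=\sum_{i\in S}\big(c_i+s_i(\theta)\big).
$$
Let $W_S$, $B_S$ and $A_S$ be the sums over $S$ of $w_i$, $b_i$ and $c_i-d_i$. We call a nonempty $S$ *regular* if $R>A_S+B_S/\sqrt{\min_{i\in S}\sigma_i}$. The next lemma restates the water-filling solution of [1] in the form we need.

**Lemma 1.** *We have $G(z)=\inf_{\theta>0}L(z,\theta)$, and every optimal set is regular. If $S$ is regular and $0<\theta\le\min_{i\in S}\sigma_i$, then*
$$
F_R(S)=W_S-\frac{B_S^2}{R-A_S}=L(\mathbf 1_S,\theta)-\frac{\theta\,(R-D_S(\theta))^2}{R-A_S}, \tag{3}
$$
*and $R-A_S\ge R\min\{1,\min_i\rho_i\}$.*

**Proof:** The definition of $\varphi_i$ gives $G\le L$. If $z\ne0$ and $\sum z_ic_i<R$, some $\theta$ makes the rates $s_i(\theta)$ exhaust the budget, and equality holds at that $\theta$. If $z=0$, let $\theta\to0$. If $\sum z_ic_i\ge R$, let $\theta\to\infty$.

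In an optimal set all rates are positive. Otherwise we could drop an item with zero rate and give its entry cost to another item. For $\theta\le\min_S\sigma_i$ we have $D_S(\theta)=A_S+B_S/\sqrt\theta$, so positivity of all optimal rates is exactly regularity.

On the same range of $\theta$,
$$
L(\mathbf 1_S,\theta)=W_S-2B_S\sqrt\theta+\theta(R-A_S).
$$
Completing the square gives (3). Finally, at the optimal rates, $R-A_S=\sum_S(s_i+\rho_ic_i)$ and $R=\sum_S(s_i+c_i)$. ∎

**Lemma 2.** *With $O(N\log 2N)$ arithmetic operations, including square roots, one can find a price $\theta^*$ and a maximizer $z^*$ of $G$ with at most one fractional coordinate. They satisfy $z_i^*=1$ if $\gamma_i>\theta^*$, $z_i^*=0$ if $\gamma_i<\theta^*$, and $\sum_iz_i^*(c_i+s_i(\theta^*))=R$. Moreover,*
$$
G^*:=\max_zG(z)=\min_{\theta>0}\Big\{\theta R+\sum_i\varphi_i(\theta)^+\Big\}, \tag{4}
$$
*and the minimum is attained at $\theta^*$.*

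**Proof:** The demand $\sum_{\gamma_i>\theta}(c_i+s_i(\theta))$ decreases from infinity to zero and jumps only at indices. Choose $\theta^*$ where it crosses $R$. If this occurs at a jump, fill the tied items one at a time until the budget is used. Between jumps the demand has the form $A_S+B_S/\sqrt\theta$, so sorting and prefix sums suffice.

For every $\theta$, the expression in braces bounds every $G(z)$ from above. At $\theta^*$, it is attained by $z^*$ with rates $s_i(\theta^*)$. ∎

## III. The Worst-Case Cost of Dominance Pruning

In this section, we bound the size of a class of searches that includes [1, Algorithm 1].

A *dominance search* builds a binary tree whose nodes partition the items into $S_{\rm in}$, $S_{\rm out}$ and $S_{\rm und}$. It expands a node by choosing any undecided item. One child includes that item and everything strictly dominating it. The other excludes it and everything it strictly dominates.

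A node with undecided items may be left unexpanded only if $c(S_{\rm in})\ge R$ or its upper bound is at most $V$. We thus let the search know $V$ in advance. The upper bound must be at least
$$
\max\{G(z):\ z=1\text{ on }S_{\rm in},\ z=0\text{ on }S_{\rm out}\}. \tag{5}
$$

The bound UB of [1] waives the entry costs of undecided items. It optimally distributes the rate $R-c(S_{\rm in})$ over $S_{\rm in}\cup S_{\rm und}$. It is at least (5), because concavity gives $f_i(z_is_i)\ge z_if_i(s_i)$.

A node is *consistent* with $S$ if $S_{\rm in}\subseteq S$ and $S_{\rm out}\cap S=\emptyset$. If $S$ is closed, every expanded node consistent with $S$ has a consistent child.

**Lemma 3.** *Suppose all items have the same bias and $w_i=\omega c_i$. Put $r=\sqrt\rho$, $t^*=R/(1+r)$ and $t=\sum_iz_ic_i$. If $0<t<R$, then*
$$
G(z)=g(t):=\frac{\omega R}{(1+r)^2}\cdot\frac1{1+E(t)},\qquad E(t)=\frac{(t-t^*)^2}{t(R-t)}.
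$$

**Proof:** The rates $s_i=c_i(R-t)/t$ exhaust the budget and equalize marginal utilities. Hence $G(z)=\omega t(R-t)/(R-t+\rho t)$. The claim follows from
$$
R(R-t+\rho t)=(1+r)^2\big[t(R-t)+(t-t^*)^2\big].\qquad ∎
$$

**Theorem 1.** *Every dominance search visits at most $2I-1$ nodes. Conversely, for $N\ge2$:*

*(i) For every single-receiver instance, there is an instance with the same bias and dominance order on which every dominance search visits at least $(I-1)/N$ nodes.*

*(ii) For all $n$ and $m$, there is an instance with distinct receiver biases on which every dominance search visits at least $((m+1)^n-1)/(nm)$ nodes.*

**Proof:** Different leaves have different closed sets $S_{\rm in}$, which gives the upper bound.

*Step 1 (A reference instance):* Fix a bias $q$ and $T\in\{1,\dots,N-1\}$. Give every item $c_i=1$ and $w_i=1/2$, and set $R=(1+r)(T+\frac12)$. By Lemma 3, $g$ has its unique maximum at the noninteger $T+\frac12$. Writing $\mathbf e_j$ for a unit vector, we obtain
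$$
G\big(\mathbf 1_S+\tfrac12\mathbf e_j\big)>V\quad\text{and}\quad c(S)<R\qquad\text{whenever }|S|=T,\ j\notin S. \tag{6}
$$
These are finitely many strict inequalities between quantities that are continuous in the item parameters. They therefore hold for all sufficiently close instances.

*Step 2 (Counting nodes):* In such an instance, take a closed set $S$ of size $T$ and follow the nodes consistent with it. While some undecided $j$ lies outside $S$, conditions (5) and (6) force expansion. The path therefore reaches a node with $S_{\rm in}\cup S_{\rm und}=S$. Different sets $S$ give different nodes. By the pigeonhole principle, we can choose $T$ so that at least $(I-1)/N$ closed sets have size $T$.

*Step 3 (Realizing the order):* With a common bias, $i\succeq j$ holds exactly when $c_i\le c_j$ and $w_i\ge w_j$. Replacing $(c_i,w_i)$ by $(1+\delta c_i,\frac12+\delta w_i)$ preserves this order. Taking $\delta>0$ small proves (i).

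For (ii), use (1) to give source $a$ the parameters $(c,w)=(1+\delta a,\frac12+\delta a)$ at bias $q$. Choose $m$ distinct biases so close to $q$ that (6) holds and items of different sources remain incomparable. The order then consists of $n$ disjoint chains of length $m$, so $I=(m+1)^n$. ∎

## IV. An Efficient Algorithm for Small Dominance Width

Theorem 1 shows that branching on individual items can force the search through nearly all closed sets. We now use the order in a different way.

### A. Concavity in the Chain Counts

Partition the items into $k$ chains of lengths $N_1,\dots,N_k$, each listed from most to least dominant. Let $Q=\prod_a[0,N_a]$. For $y\in Q$, let $z(y)$ give the $j$th item of chain $a$ the value $\min\{1,(y_a-j+1)^+\}$. An integer $y$ thus activates the first $y_a$ items of each chain. Define $H(y)=G(z(y))$.

**Lemma 4 (Hidden Concavity).** *The function $H:Q\to\mathbb R\cup\{-\infty\}$ is concave and upper semicontinuous. Moreover, $\max_QH=G^*$ and $\max_{Q\cap\mathbb Z^k}H=V$.*

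**Proof:** If $i\succeq j$, then $f_i\ge f_j$ and $c_i\le c_j$. Hence $\varphi_i(\theta)\ge\varphi_j(\theta)$ at every price.

For fixed $\theta$, the function $L(z(y),\theta)$ is a sum of continuous piecewise linear functions of the individual $y_a$. Their successive slopes are the values $\varphi_i(\theta)$ along a chain, and these do not increase. By Lemma 1, $H$ is therefore an infimum of continuous concave functions.

Now let $z$ have chain sums $y$. Moving mass toward the front of a chain cannot decrease $L$ at any price, so $G(z)\le H(y)$. If $z$ is integral, so is $y$. This proves both identities. ∎

We use the following theorem of Reis and Rothvoss [15], obtained within Dadush's framework [14].

> Given a convex body $\mathcal K\subseteq[0,M]^k$ by a separation oracle, a randomized algorithm finds, with high probability, a point of $\mathcal K\cap\mathbb Z^k$ or correctly reports that there is none. Its running time is $(\log2k)^{O(k)}$ times a polynomial in $\log M$ and the oracle's cost.

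Equilibrium utilities involve sums of square roots. We therefore state the bit complexity for arbitrary precision, and for exact output when these roots are rational.

**Theorem 2.** *Consider a rational instance of encoding length $\ell$ and width $k$, and let $0<\varepsilon<1$. With probability at least $2/3$, a randomized algorithm finds a feasible policy with utility at least $(1-\varepsilon)V$ in time*
$$
(\log2k)^{O(k)}\operatorname{poly}\big(\ell,\log(1/\varepsilon)\big).
$$
*If all $b_i$ are rational, it finds an exact equilibrium, with the same probability, in time $(\log 2k)^{O(k)}\operatorname{poly}(\ell)$.*

**Proof:** *Step 1 (Rounding):* Let $\delta=\varepsilon/(2N)$. For the $j$th item of each chain, multiply $w_i$ by a factor in $[1-j\delta,\,1-(j-1)\delta]$ that makes $b_i$ a rational of polynomial length. Keep $c_i$ and $d_i$ unchanged.

The factors do not increase along a chain, so each chain remains a chain. The feasible policies are unchanged, and each utility is multiplied by a number in $[1-\varepsilon/2,1]$. Steps 2 and 3 refer to this rounded instance.

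*Step 2 (Separation):* For rational $v\in(0,G^*)$, let $\mathcal K_v=\{y\in Q:H(y)\ge v\}$. This set is compact and convex by Lemma 4. It has nonempty interior, because $H$ is concave, exceeds $v$ somewhere, and is nonnegative on all of $Q$ near the origin.

For a rational $y\in Q$, we either verify $H(y)\ge v$ or find a rational $u>0$ with $L(z(y),u^2)<v$. There are three cases.

- If $y=0$, take $u$ with $u^2R<v$.
- If $\sum z_i(y)c_i\ge R$, take $u=\max_ib_i/d_i$, which gives $L\le0$.
- Otherwise, solve $\sum_iz_i(y)\big(c_i+(b_i/u-d_i)^+\big)=R$. This equation is piecewise linear in $1/u$, so its solution is rational. It gives $H(y)=L(z(y),u^2)$.

If $L(z(y),u^2)<v$, a supergradient of the concave function $L(z(\cdot),u^2)$ at $y$ separates $y$ from $\mathcal K_v$. Its coordinates can be chosen among the rational numbers $\varphi_i(u^2)$. Points outside $Q$ are separated by a box inequality. The oracle therefore runs in polynomial time.

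*Step 3 (Bisection):* The function minimized in (4) is convex in one variable. In polynomial time we can thus compute a rational $\bar v$ with $(1-\varepsilon/4)G^*\le\bar v<G^*$. Let $v_0\le V$ be the best single-item utility.

Bisect $(0,\bar v)$ to precision $\varepsilon v_0/4$, testing each $\mathcal K_v$ for an integer point and repeating each test to control the error probability. After polynomially many tests, we have an integer $y$ with
$$
H(y)\ge\min\{V,\bar v\}-\varepsilon v_0/4\ge(1-\varepsilon/2)V.
$$
Step 2 supplies its rational rates. Together with the rounding loss, this proves the first claim.

If the original $b_i$ are rational, every finite $F_R(S)$ is a rational of polynomial length. Taking $\varepsilon=2^{-\operatorname{poly}(\ell)}$ forces the returned set to be optimal, and its exact rates are rational. ∎

Since $k\le n$, the running time is polynomial in the number of receivers, with a degree independent of the number of sources. For dominance searches, that degree is at least $n-1$ by Theorem 1.

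### B. A Lower Bound for All Algorithms

The randomized ETH asserts that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$.

**Theorem 3.** *Fix a rational $q\in(0,1)$, and consider instances in which every receiver has bias $q$ and every $b_i$ is rational.*

*(i) Computing an equilibrium is NP-hard, even with one receiver.*

*(ii) Under the randomized ETH, the factor $(\log2k)^{O(k)}$ in Theorem 2 cannot be replaced by $2^{o(k)}$, even with one receiver.*

*(iii) If it can be replaced by a nondecreasing function $\Psi(k)$, then solvability over $\{0,\dots,m\}^n$ of any system of integer linear equations can be decided in randomized time $\Psi(n)$ times a polynomial in $m$ and the system's encoding length.*

**Proof:** Given positive integers $\alpha_1,\dots,\alpha_n,T$, we decide whether
$$
\sum_a\alpha_ay_a=T,\qquad y\in\{0,\dots,m\}^n, \tag{7}
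$$
has a solution. Take $m$ receivers. Use (1) to give source $a$ the parameters $c=\alpha_a$ and $w=\rho\alpha_a/Z^2$, where the integer $Z$ is large enough that every $w<1$. Then $b=\rho\alpha_a/Z$ is rational. Choose a rational $R$ of length $O(\log 2T)$ such that
$$
T\le t^*=\frac R{1+r}\le T+\frac{\sqrt r}{3(1+r)}.
$$
The last fraction is at most $1/6$. Also $R-T\ge rT$ and $R\le2(1+r)T$. Hence
$$
E(T)\le\frac1{9(1+r)^2T^2}<\frac1{2R^2}.
$$
For every other integer $t\in(0,R)$, we have $|t-t^*|\ge1/2$ and $t(R-t)\le R^2/4$, so $E(t)\ge1/R^2$. Lemma 3 gives
$$
\frac{g(t)}{g(T)}\le1-\frac1{2(R^2+1)}.
$$
Set $\varepsilon=1/(4(R^2+1))$. The active set $S$ of a $(1-\varepsilon)$-optimal policy then satisfies $c(S)=T$ if and only if (7) is solvable. The instance has width at most $n$.

For $m=1$, problem (7) is Subset Sum, which proves (i). The standard reduction from 3-SAT produces a number of integers linear in the number of variables and clauses. The sparsification lemma [20] then gives (ii).

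For (iii), choose an integer larger than the absolute value of every possible residual of the system. Multiply the equations by its successive powers and add them. This gives a single equivalent equation. Drop variables with zero coefficients, and substitute $m-y_a$ for $y_a$ wherever the coefficient is negative. The result is trivial or has the form (7). ∎

## V. Random Sources and Multiple Receivers with Different Biases

The preceding hard instances are finely tuned. We now ask what happens on typical instances, using the following assumptions.

- **(A1)** The source parameters $(\lambda,\mu)$ are drawn independently across sources. Each pair has a density supported on a fixed closed rectangle $\mathcal D\subset(0,\infty)^2$, where it lies between fixed constants $p_->0$ and $p_+$. The biases are deterministic and lie in a fixed interval $[q_-,q_+]\subset(0,1)$, with $q_-\mu>(1-q_-)\lambda$ on $\mathcal D$.
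- **(A2)** We have $m\le n$, and the biases are at least $\xi/m$ apart for a fixed $\xi>0$.
- **(A3)** A fixed price $\theta_0$ lies strictly between the minimum and maximum of $\gamma$ over $\mathcal D$, for every $q\in[q_-,q_+]$. The budget is $R=\mathbb E\,D_{S^+}(\theta_0)$, where $S^+=\{i:\gamma_i>\theta_0\}$.

Assumption (A3) describes a budget at which each receiver is worth serving on some sources but not all. It implies $R=\Theta(N)$. For example, one may take $\mathcal D=[1,2]\times[3,4]$, evenly spaced biases in $[0.45,0.55]$, and $\theta_0=0.08$.

Under (A1), all item parameters are bounded above and away from zero, and $w_i$ is bounded away from 1. By (2), the partial derivatives of $\gamma$ in $\lambda$, $\mu$ and $q$ are also bounded above and away from zero in absolute value. Consequently, for every interval $J$,
$$
\Pr(\gamma_i\in J)=O(|J|). \tag{8}
$$

### A. The Typical Size of the Search Tree

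**Theorem 4.** *Assume (A1)–(A3), and put $\Phi=n\log(1+m/\sqrt n)$. For every $\zeta>0$, there are constants $0<\kappa_1<\kappa_2$, independent of $n$ and $m$, such that the following holds for all large $n$. With probability at least $1-\zeta$, every dominance search that uses the bound UB of [1] visits between $2^{\kappa_1\Phi}$ and $2^{\kappa_2\Phi}$ nodes.*

**Proof:** *Step 1 (Upper bound):* Order the sources by placing one above another if it has larger $\lambda$ and smaller $\mu$. Let $I_1$ be the number of upper sets of this order, which equals its number of antichains. An antichain can almost surely be listed so that both coordinates increase. With $\Gamma=p_+\operatorname{area}(\mathcal D)$,
$$
\mathbb E I_1\le\sum_{j\ge0}\frac{(\Gamma n)^j}{(j!)^2}\le e^{2\sqrt{\Gamma n}}.
$$
Thus $\log I_1=O(\sqrt n)$ with probability tending to one.

A closed set of items restricts to an upper set of sources for each receiver. Hence $I\le I_1^m$, which gives $\log I=O(\Phi)$ when $m\le\sqrt n$.

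For $m>\sqrt n$, note that the source order has width $k_0\le\log I_1$. Partition it into chains of lengths $l_1,\dots,l_{k_0}$. A closed set is determined by the number of receivers served by each source, and these numbers are monotone along each chain. Therefore
$$
I\le\prod_j\binom{l_j+m}{l_j}\le\binom{n+k_0m}{n}\le\Big(e\big(1+k_0m/n\big)\Big)^n=2^{O(\Phi)}.
$$
Theorem 1 now gives the upper bound.

*Step 2 (Many closed sets near the margin):* Put $\delta=h/\sqrt n$, where $h>0$ is a small constant chosen below. Call an item *marginal* if $|\gamma_i-\theta_0|\le\delta$. Let $n_a$ count the marginal items of source $a$, and let $Y=\sum_an_a$. The positive constants $K_1,\dots,K_4$ below do not depend on $h$.

For each bias, (A3) gives a smooth arc of $\{\gamma=\theta_0\}$ inside $\mathcal D$. The marginal region contains a band around this arc of width proportional to $\delta$. By compactness, the constants can be chosen uniformly in the bias. Together with (8) and (A2), this gives
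$$
K_1N\delta\le\mathbb EY=O(N\delta),\qquad n_a\le M:=1+K_2m\delta .
$$
By independence, $\operatorname{Var}Y\le M\,\mathbb EY=o((\mathbb EY)^2)$. Hence $Y/\mathbb EY\to1$ in probability.

Suppose two marginal items are comparable. Their indices differ by at most $2\delta$, and their differences in $c$, $w$ and $\sigma$ all move the first expression in (2) in the same direction. Each of these three differences is therefore $O(\delta)$. Since $\rho=w/(\sigma c)$, formula (1) places their sources within distance $K_3\delta$ of each other.

Call a source *isolated* if no other source is that close. Conditional on its own parameters, a source fails to be isolated with probability at most $K_4n\delta^2=K_4h^2$. The expected number of marginal items in nonisolated sources is thus at most $K_4h^2\,\mathbb EY$. Choose $h$ with $4K_4h^2\le\zeta/4$. By Markov's inequality, with probability at least $1-\zeta/4-o(1)$, the isolated sources contain at least $\mathbb EY/4$ marginal items.

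Form a family $\mathcal F$ of sets as follows. Include every item with $\gamma_i>\theta_0+\delta$. For each isolated source, add any initial segment of its marginal items, in chain order.

Each resulting set is closed. Indeed, an item strictly dominating a member has a larger index. It either has index above $\theta_0+\delta$ or is an earlier marginal item of the same isolated source. By concavity of the logarithm,
$$
\log|\mathcal F|=\sum_{a\text{ isolated}}\log(1+n_a)\ge\frac{\mathbb EY}{4}\cdot\frac{\log(1+M)}M=\Omega(\Phi). \tag{9}
$$
From here on, implicit constants may depend on $\zeta$.

*Step 3 (All these sets are nearly optimal):* The demand $D_{S^+}(\theta_0)$ is a sum of $n$ independent terms of size $O(m)$. By Chebyshev's inequality, it is within $O(m\sqrt n)$ of $R$ with probability at least $1-\zeta/4$.

Every $S\in\mathcal F$ differs from $S^+$ only in marginal items. There are $O(m\sqrt n)$ of these, each with $|\varphi_i(\theta_0)|=O(\delta)$. Since $L(\mathbf 1_{S^+},\theta_0)\ge V$ by (4),
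$$
L(\mathbf 1_S,\theta_0)\ge V-O(m),\qquad |R-D_S(\theta_0)|=O(m\sqrt n).
$$
In particular, $D_S(\theta_0)=\Omega(N)$, and so $B_S=\Omega(N)$.

By (2), $\min_S\sigma_i$ exceeds $\theta_0$ by a positive constant when $n$ is large. Hence $D_S(\theta_0)$ exceeds the regularity threshold $A_S+B_S/\sqrt{\min_S\sigma_i}$ by $\Omega(N)$. It follows that $S$ is regular at every budget $R+t$ with $t\ge0$, and that $c(S)<R$.

For $0\le t\le m\sqrt n$, the last term in (3) at budget $R+t$ is $O(m^2n/N)=O(m)$. Thus, uniformly in $S$ and $t$,
$$
F_{R+t}(S)\ge V+\theta_0t-O(m).
$$
We can therefore fix $t=O(m)$ such that $F_{R+t}(S)>V$ for all $S\in\mathcal F$.

*Step 4 (Counting leaves):* At a node consistent with $S$, the bound UB waives the entry costs of $S\setminus S_{\rm in}$. If these total at least $t$, then $\mathrm{UB}\ge F_{R+t}(S)>V$, and the node must be expanded.

The path consistent with $S$ thus ends at a leaf with $|S\setminus S_{\rm in}|\le u$, for some integer $u=O(m)$. Members of $\mathcal F$ are determined by their $n$ source counts. One leaf therefore accounts for at most
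$$
\binom{n+u}{u}\le\min\{(n+1)^u,\,2^{n+u}\}
$$
members. This number is $2^{o(\Phi)}$. For $m\le n^{3/4}$, use the first bound and $\Phi\ge\min\{m\sqrt n,n\}$. For $n^{3/4}<m\le n$, use the second bound and $\Phi\ge\frac n4\log n$.

By (9), there are $2^{\Omega(\Phi)}$ leaves. The total failure probability is at most $\zeta/2+o(1)$. ∎

With one receiver, the typical tree has size $2^{\Theta(\sqrt n)}$. This confirms that the search avoids exhaustive enumeration, but shows that it is still superpolynomial. With $m=n$, the exponent is $\Theta(n\log n)$, the same order as for listing all $(m+1)^n$ count vectors.

### B. An Exact Algorithm with Near-Linear Expected Cost

By (3), a bounded mismatch between budget and demand costs only $O(1/R)$ in utility. A single price therefore decides almost every item.

> **Algorithm A: Price-Based Search**
>
> 1. Compute $\theta^*$, $z^*$ and $G^*$ from Lemma 2. Let $S_0=\{i:z_i^*=1\}$. If $z^*$ is integral, return $S_0$ with its water-filling rates.
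> 2. Put $\Delta=G^*-F_R(S_0)$. Include every item with $\varphi_i(\theta^*)>\Delta$, and exclude every item with $\varphi_i(\theta^*)<-\Delta$. Call the remaining items the *core*.
> 3. Enumerate all ways to add an initial segment of each source's core items, in chain order.
> 4. Evaluate the regular candidates by (3). Return the best one with its water-filling rates.

**Theorem 5.** *In real arithmetic with square roots, Algorithm A returns an exact equilibrium on every instance. Under (A1), if $R\ge\beta N$ for a fixed $\beta>0$, it uses $O(N\log2N)$ expected operations for all $n$ and $m$. In particular, this holds on the instances of Theorem 4.*

**Proof:** If $z^*$ is integral, then $F_R(S_0)=G^*\ge V$. Otherwise, every set $S$ satisfies
$$
F_R(S)\le L(\mathbf 1_S,\theta^*)=G^*-\sum_{i\notin S}\varphi_i(\theta^*)^+-\sum_{i\in S}\big(-\varphi_i(\theta^*)\big)^+.
$$
Since $V\ge G^*-\Delta$, every optimal set respects the decisions in Step 2. Lemma 4, applied to the source chains, shows that some optimal set takes an initial segment of each. That set is regular by Lemma 1. This proves correctness.

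For the running time, let $j$ be the fractional item, so that $\theta^*=\gamma_j$. The unused budget
$$
x=R-D_{S_0}(\theta^*)\le c_j+s_j(\gamma_j)=(1+\sqrt{\rho_j})c_j
$$
is $O(1)$. If $S_0\ne\emptyset$, then $S_0$ is regular and $L(\mathbf 1_{S_0},\theta^*)=G^*$. Lemma 1 gives
$$
\Delta=\frac{\theta^*x^2}{R-A_{S_0}}=O(1/N).
$$
The same formula holds for $S_0=\emptyset$, where $x=R$ and $\Delta=\theta^*R$. Since $|\varphi_i'|\ge c_i$, every core index lies within $\eta=K/N$ of $\theta^*$, for a deterministic constant $K$.

Indices lie in a fixed bounded range. We can thus fix $O(N)$ intervals $J$ of length $3\eta$ so that one of them always contains $[\theta^*-\eta,\theta^*+\eta]$. Let $n_a(J)$ count the indices of source $a$ in $J$. The number of candidates is at most $\sum_J\prod_a(1+n_a(J))$. For each fixed $J$, independence and (8) give
$$
\mathbb E\prod_a\big(1+n_a(J)\big)\le\exp\Big(\sum_a\mathbb E\,n_a(J)\Big)=e^{O(N\eta)}=O(1).
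$$
The expected number of candidates is therefore $O(N)$.

Enumerate them by branching only on sources that have core items. Every internal node then has at least two children. Prefix tables let us update $W_S$, $B_S$, $A_S$ and $\min_S\sigma_i$ in constant time per node. Enumeration takes $O(N)$ expected operations, and sorting takes $O(N\log2N)$. ∎

## VI. Numerical Examples

The five-source example of [1] has $q=1/2$, $\lambda=(1.3,1.8,0.7,2.3,1.5)$ and $\mu=(2.3,3.8,3.2,5.3,2.0)$. Its indices are approximately
$$
\gamma=(0.181,\ 0.080,\ 0.036,\ 0.050,\ 0.429).
$$
Here $A_S=0$, so a regular set exhausts the budget at price $(B_S/R)^2$. This price is about $0.070$ for $\{1,2,5\}$ at $R=10$, and about $0.040$ for $\{1,2,4,5\}$ at $R=20$. In both cases it separates the active indices from the inactive ones, so Algorithm A stops in its first step. The search reported in [1] visits 11 nodes to find the latter set.

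Sorting by index alone is not always enough. Take $q=1/2$, $c=(2,3)$, $w=(0.51,0.75)$ and $R=6$. The first source has the larger index. However, $\{1\}$ and $\{1,2\}$ earn $0.34$ and about $0.21$, whereas $\{2\}$ earns $0.375$.

For five sources and 100 receivers, Theorem 1 gives an instance that requires more than $2\times10^7$ search nodes. Lemma 4 expresses the same instance as a concave program in five integer variables.

## VII. Conclusion

We studied the cost of computing equilibria in timely persuasion with Poisson updates and zero-order-hold receivers. Dominance pruning can require a number of nodes within a factor $O(N)$ of the number of closed sets. With the upper bound of [1], it remains superpolynomial under (A1)–(A3), where a price-based search is exact and has near-linear expected cost.

In the worst case, dominance yields a concave integer program whose dimension is the width $k$. Our algorithm's factor is $(\log2k)^{O(k)}$, and the randomized ETH excludes $2^{o(k)}$. We do not close this remaining gap. By Theorem 3, a factor $2^{O(k)}$ would give the same dependence on the number of variables for integer linear equations over polynomially bounded ranges.

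## References

[1] A. B. Gundogan and M. Bastopcu, "Strategic persuasion through information timeliness," arXiv:2607.15939, 2026.

[2] A. B. Gundogan and M. Bastopcu, "Timely information for strategic persuasion," arXiv:2512.04679, 2025.

[3] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *Amer. Econ. Rev.*, vol. 101, 2011.

[4] J. C. Ely, "Beeps," *Amer. Econ. Rev.*, vol. 107, 2017.

[5] A. B. Gundogan and M. Bastopcu, "Timely persuasion with opposing senders: When does competition help the receiver?" arXiv:2610.04468, 2026.

[6] E. Tekez, M. Bastopcu, and S. Gezici, "Strategic information transmission over gossip networks," arXiv:2609.10576, 2026.

[7] S. Ağralı and J. Geunes, "Solving knapsack problems with S-curve return functions," *Eur. J. Oper. Res.*, vol. 193, 2009.

[8] R. G. Jeroslow, "Trivial integer programs unsolvable by branch-and-bound," *Math. Program.*, vol. 6, 1974.

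[9] V. Chvátal, "Hard knapsack problems," *Oper. Res.*, vol. 28, 1980.

[10] A. Frangioni and C. Gentile, "Perspective cuts for a class of convex 0–1 mixed integer programs," *Math. Program.*, vol. 106, 2006.

[11] M. Etscheid, S. Kratsch, M. Mnich, and H. Röglin, "Polynomial kernels for weighted problems," *J. Comput. Syst. Sci.*, vol. 84, 2017.

[12] R. Bredereck, P. Faliszewski, R. Niedermeier, P. Skowron, and N. Talmon, "Mixed integer programming with convex/concave constraints: Fixed-parameter tractability and applications to multicovering and voting," *Theor. Comput. Sci.*, vol. 814, 2020.

[13] H. W. Lenstra, Jr., "Integer programming with a fixed number of variables," *Math. Oper. Res.*, vol. 8, 1983.

[14] D. Dadush, "Integer programming, lattice algorithms, and deterministic volume estimation," Ph.D. dissertation, Georgia Institute of Technology, 2012.

[15] V. Reis and T. Rothvoss, "The subspace flatness conjecture and faster integer programming," in *Proc. IEEE FOCS*, 2023.

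[16] V. Lifschitz and B. Pittel, "The number of increasing subsequences of the random permutation," *J. Combin. Theory Ser. A*, vol. 31, 1981.

[17] E. Balas and E. Zemel, "An algorithm for large zero-one knapsack problems," *Oper. Res.*, vol. 28, 1980.

[18] R. Beier and B. Vöcking, "Probabilistic analysis of knapsack core algorithms," in *Proc. ACM-SIAM SODA*, 2004.

[19] R. P. Dilworth, "A decomposition theorem for partially ordered sets," *Ann. of Math.*, vol. 51, 1950.

[20] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.
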